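\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Real}{Re}

\title{The Exact Exponential Cost of Running Sums\\ in a Sinusoidal Autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extended parameter filter summarizes a state trajectory by running sums, whose number grows exponentially with the parameter dimension $p$. We show that, for a $p$-dimensional version of its sinusoidal benchmark with a Gaussian prior, no choice of finite-precision summands and no method of decoding them removes this growth, and we find the exact exponents. Take the benchmark's prior standard deviation $0.2$, data drawn from the model, $p\to\infty$, and a horizon $1.54^p\le T\le\exp(e^{o(p)})$. The best total variation error for the parameter posterior then drops from one to zero at $(1.530\ldots)^p$ bits. Point estimation has a separate threshold at $(1.179\ldots)^p$ bits: above it the usual rate $\sqrt{p/T}$ is attainable, and below it the error is exponentially larger. For shorter horizons $T\ge p^{12}$, the posterior requires nearly linear memory until its threshold is reached. In contrast, a filter that may change its summands once, in response to the data, needs only $\mathrm{poly}(p)+O(p\log T)$ bits. All bounds concern memory, with no restriction on computation.
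\end{abstract}

\section{Introduction}

Particle methods that learn a static parameter $\theta\in\R^p$ often redraw it from the \emph{Gibbs density}, its posterior given a state trajectory $x_{0:T}$. To do so online, each particle must carry a short summary of its trajectory. \citet{storvik} uses exact sufficient statistics where they exist. The extended parameter filter (EPF) of \citet{erol} covers other models by approximating each log transition density with a polynomial in $\theta$ and adding up the coefficients. An expansion of order $M$ has on the order of $M^p$ terms. \citeauthor{erol} single out this growth as a limitation and suggest decomposing the problem into smaller ones. It is natural to ask how much a better basis, a decomposition, or a better use of the stored sums could save.

Earlier work does not settle this question. \citet{huggins} give upper bounds for polynomial statistics in generalized linear models. \citet{hayashi} show that a code length of about $\frac p2\log T$ is optimal for regular i.i.d.\ models of fixed dimension, but their encoder sees the whole sample. The lower bounds of \citet{campbell} concern coresets. Spectral bounds such as those of \citet{kamath} limit \emph{linear} combinations of features, whereas running sums can be decoded nonlinearly. The closest results are the exponential gaps between adaptive and non-adaptive learning of \citet{kasi} and \citet{dagan}. These require each observation to be privatized or reduced to a few bits, which permits a reduction to statistical queries. Running sums obey neither restriction. Each summand may have exponentially many bits, and the sums may store enough raw observations to learn $\theta$ consistently.

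We answer the question for a $p$-dimensional version of the sinusoidal model of \citeauthor{erol}, with prior $N(0,\tau^2I)$, data drawn from the model, and $p\to\infty$. There are two sharp thresholds. At sufficiently long horizons, and up to factors $e^{o(p)}\log T$, running sums need $e^{p\,g(\tau)}$ bits to estimate $\theta$ at the usual rate and $e^{p\,g(2\tau)}$ bits to approximate the Gibbs density. Here $g$ is the entropy of a geometric distribution. The cost comes from fixing the summands in advance: one data-dependent change of summands makes it polynomial in $p$.

The lower bounds use the splitting construction of \citet{athreya} and \citet{nummelin} to find pieces of the trajectory that do not depend on $\theta$. Since addition is commutative, these pieces can be summed first, before anything is known about $\theta$. A related use of parameter-free samples appears in the study of shuffle privacy \citep{balcer,cheu}. Our bound on what the partial sum retains builds on the treatment of quantized scores by \citet{barnes}. The upper bounds use Le Cam's idea of correcting a pilot estimate \citep[Section 5.7]{vdv}. The adaptive filter is included for contrast; adaptive Gaussian approximations for log-concave models are studied by \citet{lee}.

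Section~\ref{sec:background} defines the model and the class of statistics. Section~\ref{sec:results} states the theorems, and Section~\ref{sec:tools} presents the tools behind them. Complete proofs are in the appendices.

\section{Background}\label{sec:background}

\subsection{The sinusoidal model}

Let $\theta\sim N(0,\tau^2I_p)$ and $x_0,v_1,v_2,\ldots\sim N(0,I_p)$ be independent, and let
\begin{equation}\label{eq:model}
x_t=\sin(\theta\cdot x_{t-1})\,e_1+v_t ,
\end{equation}
where $e_1$ is the first coordinate vector. The case $p=1$, $\tau=0.2$ has the transition and prior of the SIN experiment in \citet{erol}. We write $\Pi_T$ for the law of $\theta$ given $x_{0:T}$. No sensor model is needed. A trajectory drawn from the exact smoothing distribution, given observations generated by the model, has the marginal law defined by \eqref{eq:model}.

Put $d=p-1$, and split $x_t=(y_t,u_t)$ and $\theta=(\theta_1,\omega)$ with $u_t,\omega\in\R^d$. The $u_t$ are independent with law $\gamma=N(0,I_d)$. Let $a_t=\theta\cdot x_t$, and let $\ell_T$ be the log-likelihood. The score at the true parameter is
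\begin{equation}\label{eq:score}
\Delta=\nabla\ell_T(\theta)=\sum_{t=0}^{T-1}x_t\left(y_{t+1}\cos a_t-\tfrac12\sin 2a_t\right).
\end{equation}
We write $\Delta^\omega$ for its last $d$ coordinates.

Throughout, $\tau,\eps>0$ are fixed, $p\to\infty$, and $T=T(p)\ge p^{12}$. Inequalities are asserted for large $p$. The positive constants $c,C$ do not depend on $p$, $T$ or the statistic. The symbols $\Prob$, $\E$, $O_P$ and $o_P$ include the randomness of $\theta$, while $\Prob_\theta$ and $\E_\theta$ condition on it.

\subsection{Additive statistics}

\begin{defn}
An \emph{additive statistic of $B\ge1$ bits} is a sum
\[
S=\sum_{t=1}^T\phi_t(x_{t-1},x_t),
\]
where the $\phi_t$ are measurable maps into a commutative monoid $G$ with at most $2^B$ elements. Both $G$ and the $\phi_t$ may depend on $p$, $T$ and $\tau$. A \emph{decoder} assigns to each value of $S$ a distribution $q_S$ on $\R^p$, or an estimate $\hat\theta(S)$.
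\end{defn}

For example, $N$ running sums in $b$-bit fixed-point registers form an additive statistic of $Nb$ bits. This includes the EPF in fixed-point arithmetic with any predetermined basis. Histograms, running maxima of rounded features, and rounded observations stored at predetermined times are also included. The decoder is arbitrary.

\section{The size of additive statistics}\label{sec:results}

For $s>0$, define
\begin{equation}\label{eq:g}
\kappa=\kappa(s)=\frac{\sqrt{1+4s^2}-1}{2},\qquad g(s)=(1+\kappa)\log(1+\kappa)-\kappa\log\kappa .
\end{equation}
Thus $g(s)$ is the entropy of the geometric distribution on $\{0,1,\ldots\}$ with mean $\kappa$. It increases with $s$.

\subsection{Approximating the Gibbs density}

\begin{theorem}\label{thm:gibbs}
Consider model \eqref{eq:model} with $p\to\infty$ and $T\ge p^{12}$.
\begin{enumerate}
\item[(a)] If $B\le e^{p(g(2\tau)-\eps)}$ and $B=o(T/\log T)$, then for every additive statistic of $B$ bits and every decoder, $\TV(q_S,\Pi_T)\to1$ in probability.
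\item[(b)] There is an additive statistic of at most $e^{p(g(2\tau)+\eps)}\log T$ bits with a decoder for which $\TV(q_S,\Pi_T)\to0$ in probability.
\end{enumerate}
\end{theorem}

Hence for $e^{p\,g(2\tau)}\le T\le\exp(e^{o(p)})$ the optimal size is $e^{p(g(2\tau)+o(1))}$. For $p^{12}\le T\le e^{p(g(2\tau)-\eps)}$ it is at least of order $T/\log T$.

A log-polynomial density of total degree $D$ has $\binom{D+p}{p}$ coefficients, and this is at most $e^{p\,g(s)}$ when $D\le\kappa(s)p$. So if $T\ge e^{p\,g(2\tau)}$, a polynomial scheme with $e^{o(p)}$ bits per coefficient needs degree at least $(\kappa(2\tau)-o(1))p$, however it is decoded. The bound on size applies equally to any decomposition whose output is a collection of running sums, although the transition depends on $\theta$ through a single inner product.

\subsection{Estimating the parameter}

A small loss of efficiency can produce a large total variation error in high dimension. One might therefore hope that point estimation is cheap. It is cheaper, but its cost is still exponential.

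\begin{theorem}\label{thm:point}
Consider model \eqref{eq:model} with $p\to\infty$ and $T\ge p^{12}$.
\begin{enumerate}
\item[(a)] There is $c=c(\tau,\eps)>0$ such that, if $B\le e^{-\eps p}\min\{T,e^{p\,g(\tau)}\}$, then for every additive statistic of $B$ bits and every decoder,
\[
\Prob\left(|\hat\theta(S)-\theta|\le e^{cp}/\sqrt T\right)\to0 .
\]
\item[(b)] There is an additive statistic of at most $e^{p(g(\tau)+\eps)}\log T$ bits with a decoder for which $|\hat\theta(S)-\theta|=O_P(\sqrt{p/T})$.
\end{enumerate}
\end{theorem}

For $\tau=0.2$ we have $e^{g(\tau)}=1.179\ldots$ and $e^{g(2\tau)}=1.530\ldots$. The two thresholds correspond to the two frequencies in \eqref{eq:score}. The term $y_{t+1}\cos a_t$ suffices to estimate $\theta$ at the right rate, but the term $\sin2a_t$ is needed to locate the posterior.

\subsection{Changing the summands once}

\begin{theorem}\label{thm:adaptive}
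Consider model \eqref{eq:model} with $p\to\infty$ and $T\ge p^{12}$. There is a one-pass algorithm with $O(p^{11}\log p+p\log T)$ bits of state between observations whose output $q$ satisfies $\TV(q,\Pi_T)\to0$ in probability. It stores a rounded initial segment of the trajectory and then keeps $p$ running sums, whose summands depend on that segment.
\end{theorem}

We have not optimized the powers of $p$, and we do not claim that any of our decoders is computationally efficient.

\section{What a running sum retains about the score}\label{sec:tools}

\subsection{The spectrum of one frequency}

The function $g$ enters through the kernel $e^{\ii\xi\cdot u}$, which behaves like a matrix with $e^{p\,g(s)}$ equal singular values.

\begin{lemma}\label{lem:spectrum}
Fix $s,\eps>0$. There is $c=c(s,\eps)>0$ with the following properties.
\begin{enumerate}
\item[(a)] Let $s'\ge s$, and let $\xi\sim N(0,s'^2I_d)$ and $u\sim\gamma$ be independent. There is a function $K(\xi,u)$ with $\E|e^{\ii\xi\cdot u}-K|^2\le e^{-cp}$ and $\sup_u\E_\xi|K|^2\le1$ such that, for all $f\in L^2(\xi)$,
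\[
\E_u\big|\E_\xi[f(\xi)K(\xi,u)]\big|^2\le e^{-p(g(s)-\eps)}\,\E|f|^2 .
\]
Here $\E_u$ and $\E_\xi$ integrate over $u$ and $\xi$.
\item[(b)] Let $\xi\sim N(0,s^2I_p)$ and $x\sim N(0,2)\otimes\gamma$ be independent. There is a sum $K$ of at most $e^{p(g(s)+\eps)}$ products $f(\xi)\tilde f(x)$ of square-integrable functions with $\E|e^{\ii\xi\cdot x}-K|^2\le e^{-cp}$.
\end{enumerate}
\end{lemma}

\subsection{The shape of the Gibbs density}

Let $J=\frac12\mathrm{diag}(\frac32,1,\ldots,1)$ and $\theta^+=\theta+(TJ)^{-1}\Delta$. Put $n_0=p^{10}$ and $r=p^{-4}$. The \emph{pilot data} are the coordinates of $x_{0:n_0}$, clipped to $[-p,p]$ and rounded to multiples of $p^{-20}$. They occupy $O(p^{11}\log p)$ bits.

\begin{lemma}\label{lem:bvm}
Some function $\check\theta$ of the pilot data satisfies $\Prob(|\check\theta-\theta|\le r)\to1$. Moreover, $|\Delta|=O_P(\sqrt{pT})$, and $\TV\big(\Pi_T,N(\theta^+,(TJ)^{-1})\big)\to0$ in probability.
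\end{lemma}

Approximating $\Pi_T$ therefore amounts to recovering the score.

\subsection{A parameter-free part of the sum}\label{sec:split}

Let $\varphi$ be the standard normal density. We have $\varphi(y-\sin a)\ge\varphi(|y|+1)$ for all $a$ and $y$. Put $\alpha=\int\varphi(|y|+1)\,dy\in(0,1)$. We can generate the chain from the following independent variables: $\theta$, $y_0$, the $u_t$, flags $\zeta_t\sim\mathrm{Bernoulli}(\alpha)$, variables $\tilde y_t$ with density $\varphi(|y|+1)/\alpha$, and uniform variables $U_t$. If $\zeta_t=1$, set $y_t=\tilde y_t$. Otherwise use $U_t$ to draw $y_t$ from the density
\[
\frac{\varphi(y-\sin a_{t-1})-\varphi(|y|+1)}{1-\alpha}.
\]
Fix $j\in\{0,1,2\}$ and define
\[
I=\{t:\ 2\le t\le T-1,\ \ t\equiv j \ (\mathrm{mod}\ 3),\ \ \zeta_{t-1}=\zeta_t=\zeta_{t+1}=1\}.
\]
Let $\cF$ be the $\sigma$-field generated by all $\zeta_t$, all $\tilde y_t$, and the $u_t$ with $t\notin I$. Let $w=(\theta,y_0,U_{1:T})$, and let $\cB$ be generated by $\cF$ and $w$. The construction has three properties.
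\begin{enumerate}
\item[(P1)] Given $\cF$, the vectors $u_I=(u_t)_{t\in I}$ are i.i.d.\ with law $\gamma$. The variable $w$ is independent of $(\cF,u_I)$.
\item[(P2)] Every coordinate of the trajectory outside $u_I$ is $\cB$-measurable. This follows by induction on $t$, since $\zeta_t=0$ implies $t-1\notin I$.
\item[(P3)] The partial sum
\[
S^\circ=\sum_{t\in I}\big[\phi_t(x_{t-1},x_t)+\phi_{t+1}(x_t,x_{t+1})\big]
\]
is determined by $(\cF,u_I)$. By commutativity and (P2), $S$ is the sum of $S^\circ$ and a $\cB$-measurable term.
\end{enumerate}
So a decoder that is told $\theta$ and the rest of the trajectory sees $u_I$ only through $B$ bits, and those bits were computed without knowledge of $\theta$. The next result bounds what they reveal about one frequency.

\begin{proposition}\label{prop:key}
Fix $s,\eps>0$, and put
\[
\lambda=e^{-p(g(s)-\eps/2)},\qquad \beta^2=Bp\left(\lambda+\frac{\log T}{T}\right).
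\]
Let $k$ be an integer with $k\tau\ge s$, and let $b_t$ be complex $\cB$-measurable variables with $|b_t|\le1$. Set
\[
V_t=u_t\Real\big(b_te^{\ii k\omega\cdot u_t}\big),\qquad Z=\sum_{t\in I}\big(V_t-\E[V_t\mid\cB]\big).
\]
Then, with constants depending only on $s$ and $\eps$:
\begin{enumerate}
\item[(i)] $\E|\mathbf e\cdot Z|\le C\sqrt T\,(1+\beta)$ for every $(S^\circ,\cB)$-measurable unit vector $\mathbf e$;
\item[(ii)] $\E\big|\E[Z\mid S^\circ,\cB]\big|\le C\sqrt T\,(e^{-cp}+\beta)$.
\end{enumerate}
\end{proposition}

For the second frequency of the score, $|Z|$ is of order $\sqrt{pT}$. Part (i) shows that its direction cannot be guessed, which leads to Theorem~\ref{thm:gibbs}(a). For Theorem~\ref{thm:point}(a), we reweight the score so that it is carried by the three sets $I$, and apply part (ii) to every frequency of the result.

\section{Conclusion}

In the sinusoidal model, a better choice of running sums can reduce the cost of approximating the Gibbs density to $e^{p(g(2\tau)+o(1))}\log T$ bits, and at long horizons no choice improves the exponent. An exponential cost remains even if only a point estimate at the usual rate is wanted. Polynomial memory becomes possible once the summands may depend on a pilot estimate.

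Our results concern the summary of one trajectory. They do not address the Monte Carlo error of the particle system that carries it. They also leave open whether the memory in Theorem~\ref{thm:adaptive} can be achieved with efficient computation.

\appendix

\section{Proof of Lemma \ref{lem:spectrum}}

In one dimension, with $\xi\sim N(0,s^2)$ and $u\sim N(0,1)$, the squared singular values of $e^{\ii\xi u}$ are the eigenvalues of the kernel $e^{-s^2(u-u')^2/2}$ on $L^2(N(0,1))$. By Mehler's formula these are $(1-q)q^l$ for $l\ge0$, where $q=\kappa/(1+\kappa)$ \citep[Section 4.3.1]{rw}. In several dimensions the squared singular values $\lambda_l$ are products of these, and they sum to one. For $0<|a|<1$, define $H_a(q)$ by
\[
e^{-aH_a(q)}=\sum_{l\ge0}\big((1-q)q^l\big)^{1+a}=\frac{(1-q)^{1+a}}{1-q^{1+a}}.
\]
Then $H_a(q)\to g(s)$ as $a\to0$. For $a>0$ the right side decreases in $q$, because its logarithmic derivative is $(1+a)\big[q^a/(1-q^{1+a})-1/(1-q)\big]<0$.

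(a) Let $\lambda=e^{-p(g(s)-\eps)}$, and choose $a>0$ with $H_a(q)\ge g(s)-\eps/2$. For every $s'\ge s$,
\[
\sum_{\lambda_l>\lambda}\lambda_l\le\lambda^{-a}\sum_l\lambda_l^{1+a}\le\lambda^{-a}e^{-adH_a(q)}\le e^{-cp}.
\]
Obtain $K$ by deleting the terms with $\lambda_l>\lambda$ from the singular value expansion. Its squared operator norm is at most $\lambda$. For each $u$, the function $K(\cdot,u)$ is an orthogonal projection of the unit vector $\xi\mapsto e^{\ii\xi\cdot u}$, so its norm is at most one.

(b) Let $\lambda=e^{-p(g(s)+\eps)}$ and keep the at most $1/\lambda$ terms with $\lambda_l\ge\lambda$. Choose $a>0$ with $H_{-a}(q)\le g(s)+\eps/2$. The discarded mass is at most $\lambda^a\sum_l\lambda_l^{1-a}\le C\lambda^ae^{adH_{-a}(q)}\le e^{-cp}$. The factor $C$ comes from the first coordinate, whose scale is $\sqrt2\,s$. \qed

\section{Proof of Lemma \ref{lem:bvm}}\label{app:bvm}

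\paragraph{Moments.}
Let $z_t=(x_t,y_{t+1})$ and $\mu=N(0,2)\otimes\gamma\otimes N(0,2)$, and write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. For every parameter value, the law of $z_0$ and the law of $z_t$ given $x_{t-1}$ are at most $C\mu$. Gaussian domination of this kind also justifies all differentiation under the integral below.

By the minorization in Section~\ref{sec:split}, the $l$-step laws from any two starting points are within $(1-\alpha)^l$ in total variation. The inequality of \citet{ibragimov} bounds a covariance by twice the product of the two $L^2$ norms and the square root of the uniform mixing coefficient. Hence, for any vector-valued $F$,
\begin{equation}\label{eq:mixing}
\E_\theta\bigg[\Big|\sum_{t_0<t<T}\big(F(z_t)-\E_\theta F(z_t)\big)\Big|^2\,\bigg|\,x_{0:t_0}\bigg]\le CT\|F\|_\mu^2 .
\end{equation}
We have also used that conditioning on $x_{0:t_0}$ shifts the mean of $F(z_t)$ by at most $C(1-\alpha)^{t-t_0}\|F\|_\mu$. The same bound holds without conditioning for the sum over $0\le t<T$.

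Call $\theta$ \emph{typical} if $|\theta|\le p$ and $|\omega|^2\ge\tau^2p/2$. With probability tending to one, all points within distance one of $\theta$ are typical. The vector $u_t$ is independent of $y_t$, and $\int e^{\ii\xi\cdot u}\gamma(du)=e^{-|\xi|^2/2}$. For typical $\theta$, this identity and its first two derivatives at $\xi=2\omega$ give $\E_\theta y_t^2=\frac32+O(e^{-cp})$ and
\begin{equation}\label{eq:fisher}
\E_\theta[x_tx_t^\top\cos^2a_t]=J+O(e^{-cp})\qquad(t\ge1)
\end{equation}
in operator norm. For $t=0$ the left side is $O(1)$. The terms of \eqref{eq:score} are martingale differences with these covariances. Thus $\|\Cov_\theta(\Delta)\|\le CT$ and $|\Delta|=O_P(\sqrt{pT})$.

\paragraph{The pilot estimate.}
Let $|\vartheta-\theta|>r$ and $D(x)=\sin(\vartheta\cdot x)-\sin(\theta\cdot x)$, so that
\[
D(x)^2=\big(1+\cos((\vartheta+\theta)\cdot x)\big)\big(1-\cos((\vartheta-\theta)\cdot x)\big).
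\]
Suppose $x\sim N(me_1,I_p)$ with $|m|\le1$. For $\xi\ne0$, the density of $\xi\cdot x$ modulo $2\pi$ is at most $C/\min(1,|\xi|)$. So the second factor exceeds $cr^2$ with probability at least $3/4$. The first exceeds $c$ with probability at least $3/4$: if $|\vartheta+\theta|$ is below a small constant its argument is usually near zero, and otherwise the density bound applies. Hence $\E e^{-D(x)^2/8}\le e^{-cr^2}$.

Now use $\sqrt{\varphi(y-f)\varphi(y-f')}=e^{-(f-f')^2/8}\varphi(y-\frac{f+f'}2)$ and integrate out the states in reverse order. This gives
\[
\E_\theta\, e^{(\ell_{n_0}(\vartheta)-\ell_{n_0}(\theta))/2}\le e^{-cn_0r^2}=e^{-cp^2}.
\]
Let $\check\theta$ maximize the likelihood of the pilot data over a $p^{-20}$-net of the ball of radius $p$, of size $e^{O(p\log p)}$. With probability tending to one, $|\theta|\le p$ and no coordinate is clipped. Then rounding the data, or moving $\theta$ to the net, changes $\ell_{n_0}$ by $O(n_0p^{3}p^{-20})=o(1)$. So $|\check\theta-\theta|>r$ requires a net point with $|\vartheta-\theta|>r$ and $\ell_{n_0}(\vartheta)\ge\ell_{n_0}(\theta)-2$. By Markov's inequality and a union bound, this has probability at most $e^{O(p\log p)-cp^2}\to0$.

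\paragraph{The Gaussian approximation.}
We have $\E\,\Pi_T\{\vartheta:|\vartheta-\check\theta|>r\}=\Prob(|\theta-\check\theta|>r)\to0$. So $\Pi_T$ gives mass $1-o_P(1)$ to the ball $|\vartheta-\theta|\le2r$. By \eqref{eq:mixing} and \eqref{eq:fisher},
\[
-\tfrac1T\nabla^2\ell_T(\theta)=\tfrac1T\sum_tx_tx_t^\top(y_{t+1}\sin a_t+\cos2a_t)=J+O_P\big(p/\sqrt T+e^{-cp}\big).
\]
The third derivative of $\ell_T$ has norm at most $\sum_t|x_t|^3(|y_{t+1}|+2)=O_P(Tp^{3/2})$ everywhere. The log prior varies by $O_P(p^{-3})$ on the ball. In the variable $h=\sqrt T(\vartheta-\theta)$, the log posterior density on the ball is therefore
\[
\text{const}+h\cdot\Delta/\sqrt T-\tfrac12h^\top Jh+R(h),\qquad |R(h)|\le p^{-2}(1+|h|^2),
\]
with probability tending to one. The law $N(J^{-1}\Delta/\sqrt T,J^{-1})$ has a mean of norm $O_P(\sqrt p)$. Under it, the ball, which has radius $2r\sqrt T\ge2p^2$, has mass $1-o_P(1)$, and $e^{p^{-2}(1+|h|^2)}-1$ has mean $o_P(1)$. Convergence in total variation follows. \qed

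\section{Proof of Proposition \ref{prop:key}}

\begin{lemma}\label{lem:hilbert}
Let $Y_1,\ldots,Y_n$ be independent random vectors in a separable real Hilbert space $H$, with $\|Y_i\|\le R$ and $\E\langle f,Y_i\rangle^2\le\lambda_0\|f\|^2$ for all $f\in H$. Let $(A_m)$ be at most $2^B$ linear contractions from $H$ to a Hilbert space, where $B\ge1$. Then
\[
\E\max_m\Big\|A_m\sum_i(Y_i-\E Y_i)\Big\|\le2\,\E\max_m\Big(\sum_i\|A_mY_i\|^2\Big)^{1/2}+C\sqrt{B(n\lambda_0+R^2\log2n)} .
\]
If the $A_m$ are real-valued, the first term on the right can be omitted.
\end{lemma}

\begin{proof}
Let $\sigma_i$ be independent random signs and $\Gamma=\|\sum_iY_i\otimes Y_i\|$. We bound $\E\Gamma$ as in \citet{rudelson}. For symmetric matrices $Q_i$ of size at most $n$, one has $\E\|\sum\sigma_iQ_i\|\le(2\log(2n)\|\sum Q_i^2\|)^{1/2}$ \citep[Chapter 4]{tropp}. Symmetrize, and apply this on the span of the $Y_i$. We obtain $\E\Gamma\le n\lambda_0+2R\sqrt{2\log(2n)\,\E\Gamma}$, and so $\E\Gamma\le2n\lambda_0+8R^2\log2n$.

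By symmetrization again, the left side of the claim is at most $2\,\E\max_m\|A_m\sum\sigma_iY_i\|$. Given the $Y_i$, each of these norms is a convex $\sqrt\Gamma$-Lipschitz function of $\sigma$, with mean at most $(\sum\|A_mY_i\|^2)^{1/2}$. Such a function exceeds its mean by $v$ with probability at most $e^{-v^2/(8\Gamma)}$ \citep[Theorem 6.10]{blm}. The largest of the $2^B$ excesses therefore has mean at most $C\sqrt{B\Gamma}$, which proves the inequality. For real-valued $A_m$ we have $\sum_i|A_mY_i|^2\le\Gamma$, so the second term absorbs the first.
\end{proof}

To prove the proposition, condition on $\cF$. The set $I$ is then fixed, and we may assume it is nonempty. By (P1) and (P3), $S^\circ$ is a function of $u_I$, and $w$ is independent of $u_I$ and has its original law. Regard $V_t$, as a function of $w$, as a vector in $H=L^2(w;\R^d)$ determined by $u_t$.

Take $K$ from Lemma~\ref{lem:spectrum}(a), with $\xi=k\omega$ and with $\eps/2$ in place of $\eps$. Define
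\[
Y_t(w)=u_t\mathbf 1\{|u_t|\le2\sqrt p\}\,\Real\big(b_t(w)K(k\omega,u_t)\big),\qquad \tilde Z=\sum_{t\in I}(Y_t-\E Y_t),
\]
where $\E Y_t$ is the mean in $H$. The $Y_t$ are independent, $\|Y_t\|\le2\sqrt p$, and $\E\|V_t-Y_t\|^2\le e^{-cp}$. In particular, $\E|Z-\tilde Z(w)|^2\le Te^{-cp}$, so it suffices to prove both claims for $\tilde Z(w)$. For $f=(f_1,\ldots,f_d)\in H$, Cauchy--Schwarz gives
\[
\E\langle f,Y_t\rangle^2\le4p\sum_{l=1}^d\E_u\big|\E_w[f_l(w)b_t(w)K(k\omega,u)]\big|^2\le4p\lambda\|f\|^2 .
\]
The last step applies Lemma~\ref{lem:spectrum}(a) to $\E[f_lb_t\mid\omega]$. The second term in Lemma~\ref{lem:hilbert} is thus at most $C\sqrt T\beta$.

(i) Write $\mathbf e=\mathbf e(S^\circ,w)$. For $m\in G$, the map $(A_mf)(w)=\mathbf e(m,w)\cdot f(w)$ is a contraction from $H$ to $L^2(w)$, and $\E|\mathbf e\cdot\tilde Z(w)|\le\E\max_m\|A_m\tilde Z\|$. For every $m$,
\[
\sum_{t\in I}\|A_mY_t\|^2\le2\Big\|\sum_{t\in I}u_tu_t^\top\Big\|+2\sum_{t\in I}\|V_t-Y_t\|^2 .
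\]
Bounding the fluctuation in Frobenius norm gives $\E\|\sum_{t\in I} u_tu_t^\top\|\le T+Cp\sqrt T\le CT$. Lemma~\ref{lem:hilbert} now proves (i).

(ii) By independence, $\E[\tilde Z(w)\mid S^\circ,w]$ is the value at $w$ of the vector $\E[\tilde Z\mid S^\circ]\in H$. Let $f_m$ be a unit vector in the direction of $\E[\tilde Z\mid S^\circ=m]$. Then
\[
\E\big|\E[\tilde Z(w)\mid S^\circ,w]\big|\le\E\big\|\E[\tilde Z\mid S^\circ]\big\|=\E\langle f_{S^\circ},\tilde Z\rangle\le\E\max_m|\langle f_m,\tilde Z\rangle|\le C\sqrt T\beta,
\]
by the real-valued case of Lemma~\ref{lem:hilbert}. \qed

\section{Proof of Theorem \ref{thm:gibbs}(a)}

Suppose the claim fails. By Lemma~\ref{lem:bvm}, there is $\delta>0$ such that, along a subsequence, $\theta^+$ lies with probability at least $\delta$ in
\[
\mathcal C(S)=\big\{\eta:\ \TV\big(q_S,N(\eta,(TJ)^{-1})\big)\le1-\delta\big\}.
\]
In this proof, constants may also depend on $\delta$.

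\paragraph{From a density to a guess.}
Let $n_\delta=\lceil2/\delta\rceil$. Suppose $\mathcal C(S)$ contains $n_\delta$ points at mutual distances at least $R/\sqrt T$. Each corresponding Gaussian has overlap at least $\delta$ with $q_S$, where overlap means $1-\TV$. Since $J\succeq\frac12I_p$, any two of the Gaussians have overlap at most $e^{-R^2/16}$. Bonferroni's inequality gives $1\ge n_\delta\delta-n_\delta^2e^{-R^2/16}$, which is false for a large constant $R$.

So $\mathcal C(S)$ is covered by $n_\delta$ balls of radius $R/\sqrt T$. Listing their centers and choosing the best index, we get a function $\eta(S)$ with
\begin{equation}\label{eq:guess}
\Prob\big(|\eta(S)-\theta^+|\le R/\sqrt T\big)\ge\delta/n_\delta .
\end{equation}
On this event, $TJ(\eta(S)-\theta)$ is within $R\sqrt T$ of $\Delta$.

Use the construction of Section~\ref{sec:split} with $j=0$. For $t\in I$, let $\xi_t$ and $\xi'_t$ be $u_t\cos a_t$ and $u_t\sin2a_t$, each minus its conditional mean given $\cB$. These means have norm at most one, by Bessel's inequality. Put
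\[
Z_1=\sum_{t\in I}y_{t+1}\xi_t,\qquad Z_2=\sum_{t\in I}\xi'_t .
\]
By (P2), $\Delta^\omega$ equals $Z_1-\frac12Z_2$ plus a $\cB$-measurable vector. By (P3), there is therefore an $(S^\circ,\cB)$-measurable vector $\hat Z$ such that, on the event in \eqref{eq:guess},
\begin{equation}\label{eq:zhat}
|\hat Z-Z_1+\tfrac12Z_2|\le R\sqrt T .
\end{equation}

\paragraph{The sizes of the two frequencies.}
The count $n=|I|$ is binomial, and $n=(1+o_P(1))\alpha^3T/3$. Given $\cB$, the $\xi'_t$ are independent and centered. Their covariances are at most $I_d$, and their norms have fourth moments at most $Cp^2$. For typical $\theta$, the Gaussian Fourier identity of Appendix~\ref{app:bvm} gives $\E[|\xi_t'|^2\mid\cB]=(1+o(1))p/2$. The conditional variance of $|Z_2|^2$ is at most $Cnp^2+2n^2p$. Hence
\[
|Z_2|^2=(1+o_P(1))\,\alpha^3pT/6 .
\]
Given $I$, the variables $y_{t+1}=\tilde y_{t+1}$ for $t\in I$ are i.i.d., centered, and independent of all the $\xi_t$ and $\xi_t'$. This gives $|Z_1|=O_P(\sqrt{pT})$. It also bounds the conditional second moment of $Z_1\cdot Z_2$ by
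\[
C|Z_2|^2\Big\|\sum_{t\in I}\xi_t\xi_t^\top\Big\|\le C|Z_2|^2\Big(\Big\|\sum_{t\in I}u_tu_t^\top\Big\|+n\Big)=O_P(pT^2).
\]
So $Z_1\cdot Z_2=o_P(pT)$.

\paragraph{The contradiction.}
Combine these estimates with \eqref{eq:guess} and \eqref{eq:zhat}. With probability bounded away from zero, $|\hat Z\cdot Z_2|\ge cpT$ and $|\hat Z|\le C\sqrt{pT}$. The direction $\mathbf e$ of $\hat Z$, chosen arbitrarily if $\hat Z=0$, thus satisfies $\E|\mathbf e\cdot Z_2|\ge c\sqrt{pT}$.

On the other hand, Proposition~\ref{prop:key}(i) applies to $Z_2$ with $k=2$, $s=2\tau$ and $b_t=-\ii e^{2\ii\theta_1y_t}$. The hypotheses give $\beta^2/p\le e^{-\eps p/2}+B\log T/T\to0$. Hence $\E|\mathbf e\cdot Z_2|=o(\sqrt{pT})$, a contradiction. \qed

\section{Proof of Theorem \ref{thm:point}(a)}

The hypothesis implies $T\ge e^{\eps p}$. It also implies $B\log T/T\le Cpe^{-\eps p}$, since $\log T/T$ decreases for $T\ge e$. So in Proposition~\ref{prop:key} with $s=\tau$ we have $\beta\le e^{-cp}$. The main step is to prove
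\begin{equation}\label{eq:small}
\E\big|\E[\Delta^\omega\mid S,\theta]\big|\le e^{-cp}\sqrt T .
\end{equation}

\paragraph{Reweighting the score.}
Given $(\theta,x_{0:T})$, the flags are independent, and $\zeta_t=1$ with probability $1/\rho_t$, where
\[
\rho_t=\frac{\varphi(y_t-\sin a_{t-1})}{\varphi(|y_t|+1)}\le e^{2|y_t|+1}.
\]
For each residue $j$, with its set $I=I_j$, define
\[
D_j=\sum_{t\in I_j}\rho_{t-1}\rho_t\rho_{t+1}\,u_t\,(y_{t+1}-\sin a_t)\cos a_t .
\]
Then $\E[D_0+D_1+D_2\mid\theta,x_{0:T}]$ equals $\Delta^\omega$ without its terms $t=0,1$. Those two terms have mean norm $O(\sqrt p)$, which is at most $e^{-cp}\sqrt T$. By (P3) and Jensen's inequality, it suffices to fix $j$ and show that $\E|\E[D_j\mid S^\circ,\cB]|\le e^{-cp}\sqrt T$.

Define
\[
h(a,y)=\frac{\partial_a\,\varphi(y-\sin a)}{\varphi(|y|+1)},\qquad\text{so that}\qquad D_j=\sum_{t\in I}\rho_{t-1}\rho_t\,u_t\,h(a_t,y_{t+1}).
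\]
As a function of $a$, $h$ is $2\pi$-periodic with mean zero, and $|\partial_a^2h|\le Ce^{3|y|}$. Therefore
\[
h(a,y)=\Real\sum_{k\ge1}c_k(y)e^{\ii ka},\qquad |c_k(y)|\le Ck^{-2}e^{3|y|}.
\]
For $t\in I$, neither $t-1$ nor $t-2$ is in $I$, so $\rho_{t-1}\rho_t$ is $\cB$-measurable. We obtain
\begin{equation}\label{eq:harmonics}
D_j=\sum_{k\ge1}\sum_{t\in I}u_t\Real\big(b_{tk}e^{\ii k\omega\cdot u_t}\big),\qquad |b_{tk}|\le Ck^{-2}W_t,
\end{equation}
where the $b_{tk}$ and $W_t=e^{3(|y_{t-1}|+|y_t|+|y_{t+1}|)}$ are $\cB$-measurable. Model \eqref{eq:model} gives $\E_\theta W_t^4\le C$ for all $\theta$.

\paragraph{The conditional mean.}
Put $\bar h_t(y)=\int u\,h(\theta_1y_t+\omega\cdot u,y)\,\gamma(du)$. Then $\E[D_j\mid\cB]$ is the sum, over $2\le t\le T-1$ with $t\equiv j$, of
\[
N_t=\zeta_{t-1}\zeta_t\rho_{t-1}\rho_t\cdot\zeta_{t+1}\bar h_t(y_{t+1}).
\]
For every $a$ we have $\int\varphi(|y|+1)h(a,y)\,dy=\partial_a\int\varphi(y-\sin a)\,dy=0$. So $N_t$ has mean zero given $\theta$ and the states and flags up to time $t$, and the $N_t$ are orthogonal. By \eqref{eq:harmonics},
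\[
|N_t|\le CW_t\sum_{k\ge1}k^{-2}\,k|\omega|e^{-k^2|\omega|^2/2}\le CW_te^{-|\omega|^2/4}.
\]
It follows that $\E|\E[D_j\mid\cB]|^2\le CT\,\E e^{-|\omega|^2/2}\le Te^{-cp}$.

\paragraph{The centered part.}
Let $L\ge1$. Given $\cB$, the terms of $D_j-\E[D_j\mid\cB]$ for different $t$ are independent and centered. The sum of those with $W_t>L$ has second moment at most $Cp\sum_t\E[W_t^2\mathbf 1\{W_t>L\}]\le CpT/L^2$. To the remaining terms, apply Proposition~\ref{prop:key}(ii) for each $k$, with coefficients $b_{tk}\mathbf 1\{W_t\le L\}/(Ck^{-2}L)$, and sum over $k$. Altogether,
\[
\E\big|\E[D_j\mid S^\circ,\cB]\big|\le C\sqrt T\left(e^{-cp}+\frac{\sqrt p}{L}+L(e^{-cp}+\beta)\right).
\]
Taking $L=e^{c'p}$ with $c'>0$ small proves \eqref{eq:small}.

\paragraph{From the score to the estimation error.}
Let $f(\theta,m)$ be the prior density at $\theta$ times $\Prob_\theta(S=m)$. Its derivative in $\theta_2$ is $f$ times $-\theta_2/\tau^2+\E_\theta[\Delta_2\mid S=m]$, where $\Delta_2$ is the first coordinate of $\Delta^\omega$. Since $f\to0$ as $\theta_2\to\pm\infty$, we have $\sup_{\theta_2}f\le\frac12\int|\partial_{\theta_2}f|\,d\theta_2$. For any $v>0$, therefore,
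\[
\Prob\big(|\hat\theta_2(S)-\theta_2|\le v\big)\le v\sum_{m\in G}\int|\partial_{\theta_2}f(\theta,m)|\,d\theta\le v\big(1/\tau+e^{-cp}\sqrt T\big).
\]
As $T\ge e^{\eps p}$, the right side is at most $ve^{-c''p}\sqrt T$ for some $c''>0$. Take $v=e^{c''p/2}/\sqrt T$. \qed

\section{Proof of Theorems \ref{thm:gibbs}(b), \ref{thm:point}(b) and \ref{thm:adaptive}}

We use the notation of Appendix~\ref{app:bvm}. Define
\[
\psi^{(1)}_\vartheta(x,y)=xy\cos(\vartheta\cdot x),\qquad \psi^{(2)}_\vartheta(x,y)=\psi^{(1)}_\vartheta(x,y)-\tfrac12x\sin(2\vartheta\cdot x).
\]
Then $\Delta=\sum_t\psi^{(2)}_\theta(z_t)$. For $k=1,2$ we have $\|\psi^{(k)}_\vartheta\|_\mu\le C\sqrt p$ and $\|\psi^{(k)}_\vartheta-\psi^{(k)}_{\vartheta'}\|_\mu\le Cp|\vartheta-\vartheta'|$.

\begin{lemma}\label{lem:decode}
Let $k\in\{1,2\}$. Let a point $\tilde\theta$ and a function $\hat\psi\in L^2(\mu;\R^p)$ be determined by the pilot data, and put $\Psi=\sum_{n_0<t<T}\hat\psi(z_t)$. Let $\hat\Psi$ be a random vector. Suppose that, with probability tending to one,
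\[
|\tilde\theta-\theta|\le2r,\qquad\|\hat\psi-\psi^{(k)}_{\tilde\theta}\|_\mu\le p^{-3},\qquad|\hat\Psi-\Psi|\le1 .
\]
Then some function $\hat\theta$ of $\hat\Psi$ and the pilot data satisfies $|\hat\theta-\theta|=O_P(\sqrt{p/T})$. If $k=2$, it also satisfies $\TV\big(N(\hat\theta,(TJ)^{-1}),\Pi_T\big)\to0$ in probability.
\end{lemma}

\begin{proof}
Let $\mathcal U$ be the closed ball of radius $3r$ about $\tilde\theta$. We may assume that the three bounds hold and that all points of $\mathcal U$ are typical. Holding $\hat\psi$ fixed, define $\bar\Psi(\vartheta)=\sum_{n_0<t<T}\E_\vartheta\hat\psi(z_t)$. Its Jacobian is $\Cov_\vartheta(\Psi,\nabla\ell_T(\vartheta))$. We claim that, in operator norm,
\begin{equation}\label{eq:jacobian}
\nabla\bar\Psi(\vartheta)=T\big(J+O(p^{-2})\big)\qquad\text{for all }\vartheta\in\mathcal U .
\end{equation}
By \eqref{eq:mixing} and Cauchy--Schwarz, adding a function $F$ to $\hat\psi$ changes the Jacobian by at most $CT\|F\|_\mu$. So at $\vartheta$ we may replace $\hat\psi$ by $\psi^{(k)}_\vartheta$, at cost $O(Tp^{-3})$. For $k=2$, the claim then follows from \eqref{eq:fisher}, the martingale property and $n_0/T\le p^{-2}$. For $k=1$ there is the additional term $F(x)=\frac12x\sin(2\vartheta\cdot x)$. Under every parameter value, $u_t$ has law $\gamma$ and is independent of $y_t$. So $F$ may be replaced by $\int F(y,u)\gamma(du)$ without changing any expectation. This function has norm at most $e^{-cp}$, which proves \eqref{eq:jacobian}.

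By \eqref{eq:jacobian}, $|\bar\Psi(\vartheta)-\bar\Psi(\vartheta')|\ge T|\vartheta-\vartheta'|/3$ on $\mathcal U$. Let $\hat\theta$ minimize $|\hat\Psi-\bar\Psi(\cdot)|$ over $\mathcal U$. Then
\begin{equation}\label{eq:inverse}
|\hat\theta-\vartheta|\le6\,|\hat\Psi-\bar\Psi(\vartheta)|/T\qquad\text{for all }\vartheta\in\mathcal U .
\end{equation}
By \eqref{eq:mixing} with $t_0=n_0$, we have $|\Psi-\bar\Psi(\theta)|=O_P(\sqrt{pT})$. Taking $\vartheta=\theta$ proves the first claim.

Now let $k=2$. Apply \eqref{eq:mixing} to $\hat\psi-\psi^{(2)}_\theta$, and restore the first $n_0+1$ terms of the score. This gives
\[
\Psi-\bar\Psi(\theta)=\Delta+O_P\big(p^{-3}\sqrt T+\sqrt{pn_0}\big)=\Delta+o_P(\sqrt T).
\]
Since $\sqrt{p/T}=o(r)$, we have $\theta^+\in\mathcal U$ with probability tending to one. By \eqref{eq:jacobian}, $\bar\Psi(\theta^+)-\bar\Psi(\theta)=\Delta+O_P(p^{-2}\sqrt{pT})$. Taking $\vartheta=\theta^+$ in \eqref{eq:inverse} gives $|\hat\theta-\theta^+|=o_P(T^{-1/2})$. Lemma~\ref{lem:bvm} completes the proof.
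\end{proof}

\paragraph{The additive statistics.}
Take $k=2$ for Theorem~\ref{thm:gibbs}(b) and $k=1$ for Theorem~\ref{thm:point}(b). Apply Lemma~\ref{lem:spectrum}(b), with $\eps/2$, to $e^{\ii\theta\cdot x}$, and also to $e^{2\ii\theta\cdot x}$ if $k=2$. Multiply the real and imaginary parts of the resulting functions of $x$ by each coordinate of $x\mathbf 1\{|x|\le p\}$ and of $xy\mathbf 1\{|x|\le p\}$. The products span a subspace of $L^2(\mu)$ of dimension
\[
N\le Cp\,e^{p(g(k\tau)+\eps/2)} .
\]
Let $F_1,\ldots,F_N$ be an orthonormal basis, and let $P$ be the coordinatewise projection onto this subspace. Lemma~\ref{lem:spectrum}(b) and the Gaussian tail of $|x|$ give $\E\|\psi^{(k)}_\theta-P\psi^{(k)}_\theta\|_\mu^2\le e^{-cp}$. So the closed set
\[
\mathcal G=\{\vartheta:\|\psi^{(k)}_\vartheta-P\psi^{(k)}_\vartheta\|_\mu\le p^{-3}\}
\]
contains $\theta$ with probability tending to one.

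The statistic writes the pilot data into dedicated registers. It also keeps the $N$ sums $\sum_{n_0<t<T}F_l(z_t)$. Each summand is rounded to an integer multiple of $1/(pNT)$, and these integers are added modulo $10(pNT)^2$. This is an additive statistic of
\[
O\big(p^{11}\log p+N\log(pNT)\big)\le e^{p(g(k\tau)+\eps)}\log T
\]
bits. Since $\E\sum_{l,t}|F_l(z_t)|\le CNT$, with probability tending to one no register overflows, and each sum is recovered to within $1/(pN)$.

The decoder takes $\tilde\theta$ to be a point of $\mathcal G$ nearest to $\check\theta$. Then $|\tilde\theta-\theta|\le2r$ with probability tending to one. It sets $\hat\psi=P\psi^{(k)}_{\tilde\theta}=\sum_l\nu_lF_l$, where $\nu_l\in\R^p$ and $\sum_l|\nu_l|^2\le Cp$. The stored sums give $\Psi$ to within $C\sqrt{pN}/(pN)\le1$. Lemma~\ref{lem:decode} proves both upper bounds.

\paragraph{The adaptive filter.}
Store the pilot data, and set $\tilde\theta=\check\theta$ and $\hat\psi=\psi^{(2)}_{\check\theta}$. Accumulate the $p$ coordinates of $\Psi$, rounding each summand to a multiple of $1/(pT)$. With probability tending to one, all partial sums are at most $pT$ in absolute value. So $O(\log T)$ bits suffice for each coordinate and for a time counter. Lemma~\ref{lem:decode} with $k=2$ proves Theorem~\ref{thm:adaptive}. \qed

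\end{document}
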